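# Universal Representations for Local Semantic Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which geometries context can impose on a fixed representation. Anchor divergences adapt similarity by changing a distribution over anchors while the embeddings stay frozen. We ask when one embedding can serve every context. We model the data as a $k$-dimensional ball, $k\ge2$, smoothly embedded in the unit sphere of $\mathbb R^d$, and allow arbitrary anchor vectors. An embedding is *universal* if its anchor divergences locally approximate every Riemannian metric, uniformly and up to one overall scale. We prove that universal embeddings exist exactly when $d\ge k(k+3)/2$. In any smaller dimension, for every embedding, optimally chosen anchors have the same worst-case distortion as cosine similarity. This failure occurs in every dimension for additive superpositions of $k\ge3$ factors. At the threshold, a universal embedding whose first and second derivatives are independent at some point must be a projective copy of the Veronese map. The least dimension in which universality can survive small smooth perturbations is $\Theta(k^3)$.

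## 1 Introduction

A learned representation is computed once and then used for many purposes, each with its own notion of similarity. Kannan, Park and Veitch [KPV26] give a principled way to accommodate this in contrastive models such as CLIP [Rad+21]. A context is specified by a distribution over anchors. Each image tilts that distribution through a softmax, and two images are compared by the KL divergence between their tilts. A single embedding thereby carries a whole family of geometries.

How large is this family? If it contains every geometry of interest, then adapting similarity is purely a matter of choosing anchors. If it does not, then some contexts require a different representation, however many anchors are available and however well they are modeled.

The main contribution of this paper is a sharp answer for local geometry on a smooth latent space. With $k$ latent factors, one embedding in dimension $k(k+3)/2$ supports every Riemannian metric. With one dimension fewer, anchors give no worst-case improvement over cosine similarity.

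Informally, anchors exploit the *curvature* of the embedded data. Suppose an anchor's score peaks at some image. The way the score falls off around that image is a quadratic form, determined by the second derivatives of the embedding. If every positive form is available at every image, a softmax can assemble these peaks into any geometry. The converse is harder, because the log-partition function is a further free function that might supply a missing form. We rule this out with an inequality that bounds the divergence between separated points by the local metric.

The paper proceeds as follows.

1. We define the worst-case distortion of a frozen representation and find the exact dimension at which it can drop from that of cosine similarity to none.
2. We identify curvature as the relevant resource. In particular, additive representations of three or more factors fail at every width.
3. We classify the nondegenerate universal representations of minimal dimension, and show that robustness to perturbation raises the required dimension from quadratic to cubic.
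4. In a linear–Gaussian model of captions, we determine when the optimal contrastive scores make every geometry available.

## 2 Universal Representations

Fix $k\ge2$. The latent factors of an image form a point $x$ in the closed unit ball $M\subset\mathbb R^k$. A *representation* is a smooth embedding $\lambda:2M\to\mathbb S^{d-1}$. The larger ball serves only to avoid boundary effects.

An *anchor distribution* is a probability measure $q$ on $\mathbb R^d$ whose cumulant generating function $\kappa_q(\eta)=\log\int e^{\eta^\top\gamma}q(d\gamma)$ is everywhere finite. This includes the empirical, Gaussian and Gaussian mixture models of [KPV26]. At temperature $\tau>0$, writing $\eta_x=\lambda(x)/\tau$, their *anchor divergence* is

$$
d_q(x\|y)=\kappa_q(\eta_y)-\kappa_q(\eta_x)-\nabla\kappa_q(\eta_x)^\top(\eta_y-\eta_x).\tag{2.1}
$$

**Definition 1.** The *anchor metric* is the field of positive semidefinite matrices $h_q$ given by
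$$d_q(x\|x+v)=\tfrac12v^\top h_q(x)v+O(|v|^3).$$

Reversing or symmetrizing the divergence leaves $h_q$ unchanged. The choice $q=\mathcal N(0,\tau^2I)$ gives the cosine distance $1-\lambda(x)^\top\lambda(y)$, whose metric we denote by $g_0$.

A target geometry is a smooth Riemannian metric $g$ on $M$. It says which variations matter, and this may change from image to image.

**Definition 2.** The *distortion* of $h$ relative to $g$ is
$$\operatorname{dist}(g,h)=\inf\{K:\ g\preceq c\,h\preceq Kg\text{ on }M\text{ for some constant }c>0\}.$$
For $K\ge1$, the *worst-case distortion* of a representation is
$$\Delta_\lambda(K)=\sup_{g_0\preceq g\preceq Kg_0}\ \inf_{q,\tau}\ \operatorname{dist}(g,h_q).$$
The representation is *universal* if $\Delta_\lambda(K)=1$ for every $K$.

Cosine similarity shows that $1\le\Delta_\lambda(K)\le K$. Every metric lies between $g_0$ and some $Kg_0$ after rescaling, so a universal representation approximates all metrics. Distortion also has an ordinal meaning. If it exceeds $K'$, then the divergence misorders two pairs of nearby points whose squared target distances differ by the factor $K'$.

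Put $d_k=k(k+3)/2$. The *Veronese representation* is

$$
\lambda_{\mathrm V}(x)=\sqrt{\frac{k+1}{k}}\left(\hat x\hat x^\top-\frac{I}{k+1}\right),\qquad \hat x=\frac{(1,x)}{\sqrt{1+|x|^2}}.
$$

It takes values in the unit sphere of the trace-free symmetric matrices, a space of dimension $d_k$.

**Theorem 3 (Universality has a sharp dimension threshold).**

1. *If $d<d_k$, every representation has $\Delta_\lambda(K)=K$ for all $K\ge1$.*
2. *If $d\ge d_k$, the Veronese representation, padded with zeros, is universal. Finitely supported anchor distributions suffice.*

Part 2 is proved in Appendix A and part 1 in Appendix C. Counting parameters gives the wrong threshold. Along the embedded data, the value and normal derivatives of $\kappa_q$ provide $d-k+1$ free functions. These match the $k(k+1)/2$ entries of a metric already at $d=d_k-1$. Our argument excludes that dimension using the nonnegativity of the divergence.

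The construction also controls pairs that are far apart. A multiple of $d_q(x\|y)$ approximates
$$\frac{1+|x|^2}{2(1+|y|^2)}\,(y-x)^\top g(x)(y-x)$$
to arbitrarily small relative error, simultaneously for all $x,y\in M$.

**Unit-norm anchors.** One additional coordinate makes the anchors unit vectors. If they have norm at most $R$, replace $\lambda$ by $(\lambda,0)$, each $\gamma$ by $(\gamma/R,\sqrt{1-|\gamma|^2/R^2})$, and $\tau$ by $\tau/R$. The logits do not change. Weights can be approximated by repeating anchors. Thus, for the ordinary softmax over unit anchors with adjustable temperature, the threshold is $d_k$ or $d_k+1$.

## 3 The Structure of Universal Representations

Dimension matters because it leaves room for curvature. Let
$$\operatorname{rk}_\lambda(x)=\dim\operatorname{span}\{\partial_i\lambda(x),\ \partial_i\partial_j\lambda(x):1\le i\le j\le k\}.$$
This is at most $d_k$. When equality holds, $\lambda$ is called *free* at $x$.

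**Theorem 4 (Curvature determines whether anchors help).** *Let $\lambda$ be a representation in any dimension.*

1. *If $\lambda$ is free throughout $2M$, there is $K_0>1$ such that $\Delta_\lambda(K)=1$ for $1\le K\le K_0$.*
2. *If $\operatorname{rk}_\lambda\le d_k-2$ on a nonempty open subset of $M$, then $\Delta_\lambda(K)=K$ for all $K\ge1$.*

The proofs are in Appendices A and C. Part 2 applies to representations that add up separately encoded features, even if each feature is encoded nonlinearly.

**Corollary 5 (Additive representations fail at every width).** *Let $k\ge3$. If a representation has the form $\lambda=f/|f|$, where $f(x)=\sum_{i=1}^kf_i(x_i)$ is smooth and nonvanishing, then $\Delta_\lambda(K)=K$ for all $K\ge1$.*

Indeed, all first and second derivatives of $\lambda$ lie in the span of $f$, the $f_i'$ and the $f_i''$. Hence $\operatorname{rk}_\lambda\le2k+1\le d_k-2$.

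Freeness supplies the geometries close to cosine similarity. Strongly anisotropic geometries, which nearly ignore some directions, demand more. At the threshold they determine the representation. Call the image of $\{[ww^\top]:w\in\mathbb R^{k+1}\setminus\{0\}\}$ under a projective isomorphism onto $\mathbb{RP}^{d_k}$ a *Veronese manifold*.

**Theorem 6 (Rigidity in the minimal dimension).** *Let $d=d_k$. If $\lambda$ is universal and is free at some interior point of $M$, then $x\mapsto[1:\lambda(x)]$ maps $M$ into a Veronese manifold.*

The proof is in Appendix E. A trained model will not satisfy such an identity exactly, so we next ask when universality is robust.

**Theorem 7 (Stable universality needs cubic dimension).**

1. *If $d\le k^3/8$, every representation is a $C^\infty$ limit of representations that are not universal.*
2. *If $d\ge\binom{k+3}{3}$, there is a representation such that all representations sufficiently close to it in $C^4(2M)$ are universal.*

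The proof is in Appendix F. The idea is that a peak which is flat to second order in some directions must also be flat to third order in those directions. This imposes about $k^3/6$ further conditions.

For a sense of scale, take $d=1024$. Universal representations exist exactly for $k\le43$. Stably universal ones exist for $k\le16$ and do not exist for $k\ge21$.

## 4 Obtaining Universal Representations from Captions

The quadratic structure need not be designed by hand. It can be forced by training on captions that describe different aspects of an image.

Let $\mathcal U\subset\mathbb R^k$ be a finite set of attributes. A caption $t=(u,b)$ names an attribute $u$, drawn uniformly from $\mathcal U$, and reports a noisy value $b\sim\mathcal N(u^\top x,1)$. The unconstrained population optimum of the symmetric contrastive loss is the pointwise mutual information, up to a constant (cf. [OLV18]). We assume that the model attains these scores on a bounded range of captions:

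$$
\frac{\lambda(x)^\top\gamma(t)}{\tau}=\log\frac{p(t\mid x)}{p(t)}+\text{const}\qquad(x\in2M,\ u\in\mathcal U,\ |b|\le1).\tag{4.1}
$$

**Proposition 8 (Diverse captions give every geometry).** *Assume (4.1), and restrict anchors to the linear span of the caption embeddings appearing in it. Every Riemannian metric on $M$ is approximated with distortion arbitrarily close to one if and only if $\{uu^\top:u\in\mathcal U\}$ spans the symmetric matrices.*

The proof is in Appendix D. In this model, $k(k+1)/2$ generic attributes make every local geometry available, including geometries unrelated to any training attribute.

## 5 Discussion and Related Work

**Semantic geometry in softmax models.** Anchor divergences are due to [KPV26], who prove convergence of the finite-anchor construction and develop models of the anchor distribution. The information-geometric view of softmax representations is developed in [Par+26]. Our results describe what any choice of anchor distribution can express. Corollary 5 also bears on the linear representation hypothesis [PCV24]: a purely additive encoding of factors limits the similarities that anchors can later impose.

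**Limits of embedding-based retrieval.** Recent work studies the dimension needed to realize prescribed sets of relevant documents [Wel+25, Ban+26], and the recall attainable from a frozen index [Wik+26]. There, queries can be embedded independently and scores are inner products. Here, one convex potential couples all queries, and it contributes a nonlinear term that changes with the context.

**Information geometry and metric learning.** Generic metrics in dimension at least three are not Hessian metrics [AA14], while every compact statistical manifold can be immersed in a finite probability simplex [Le05]. In those problems, the coordinates or the immersion may depend on the target. We fix the embedding before the target is given. Max-affine and log-sum-exp functions are known to approximate convex potentials [Sia+20, CGP20], and Lemma A.1 is a variant of that principle. The principle alone does not say which metrics a frozen embedding admits.

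**Free maps and Veronese manifolds.** The use of independent second derivatives to prescribe a metric comes from Nash [Nas56]. The operator count in Appendix C follows Gromov [Gro86, §2.3.8], and the scaling and absorption method in Appendix B follows Simon [Sim97]. Local characterizations of Veronese manifolds are classical, going back to Segre; see Little and Pohl [LP71] and Sasaki [Sas91]. We prove the version we need directly. The new step in Theorem 6 is deriving its hypothesis from universality.

**Limitations and future directions.** Our negative results concern uniform approximation with one global scale. They do not exclude correct rankings for each query separately, or good behavior on most queries. Our positive results may use very many anchors, which need not be embeddings of actual text. We do not classify nowhere-free universal representations at $d=d_k$. Theorem 7 leaves the leading constant between $1/8$ and $1/6$. It would also be useful to measure the second-order rank of trained representations and compare it with their response to changes of context.

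## A Constructing anchor distributions

We first fix notation. Let $P_m$ be the polynomials of degree at most $m$ in $k$ variables, and $H_m$ the homogeneous ones of degree $m$. The *$m$-jet* $j_x^mf\in P_m$ is the Taylor polynomial of $v\mapsto f(x+v)$. The *score space* of a representation is
$$V=\operatorname{span}\{1,\lambda_1,\dots,\lambda_d\}.$$
On $V$, the map $j_x^1$ is onto and $j_x^2$ has rank $1+\operatorname{rk}_\lambda(x)$. Note that $\dim P_2=d_k+1$. Target metrics are extended smoothly to $2M$.

**Lemma A.1.** *Let $z\mapsto\ell_z\in V$ be smooth on $2M$, with $\ell_z(z)=0$ and $\ell_z(y)\ge c|y-z|^2$ on $2M$ for some $c>0$. For every $\varepsilon>0$ there are a finitely supported $q$ and $\beta>0$ such that*
$$|\beta^{-1}d_q(x\|y)-\ell_x(y)|\le\varepsilon\,\ell_x(y)\qquad(x,y\in M).$$
*In particular, the metric $g(x)=(\nabla^2\ell_x)(x)$ is approximated with distortion arbitrarily close to one.*

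*Proof.* Write $\ell_z=b_z-\gamma_z^\top\lambda$ with smooth coefficients. Given a finite measure $\nu$ on $2M$, let $q$ be the law of $\beta\tau\gamma_z$ when $z$ has law proportional to $e^{-\beta b_z}\nu(dz)$. Then (2.1) becomes
$$d_q(x\|y)=\phi(y)-\phi(x)+\beta\,\mathbb E_x[\ell_z(y)-\ell_z(x)],\qquad\phi(y)=\log\int e^{-\beta\ell_z(y)}\nu(dz),$$
where $\mathbb E_x$ averages $z$ against the law proportional to $e^{-\beta\ell_z(x)}\nu(dz)$.

First take $\nu=\chi(z)\,dz$, where $\chi\ge0$ is smooth, equals one on $\frac32M$, and is supported in the interior of $2M$. The function $\ell_z(y)$ and its first derivatives vanish on the diagonal. Taylor's formula therefore gives $\ell_{y+v}(y)=v^\top S(y,v)v$ with $S$ smooth. Substituting $z=y+u/\sqrt\beta$,
$$e^{\phi(y)}=\beta^{-k/2}\int e^{-u^\top S(y,u/\sqrt\beta)u}\,\chi(y+u/\sqrt\beta)\,du.$$
For $y\in M$ and $\beta\ge1$, the integral is bounded below by a positive constant. The integrand and its first two $y$-derivatives are bounded by $C(1+|u|)^4e^{-c|u|^2}$. Hence $\nabla^2\phi=O(1)$ and $\mathbb E_x|z-x|=O(\beta^{-1/2})$, uniformly on $M$.

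It follows that $y\mapsto\beta^{-1}d_q(x\|y)-\ell_x(y)$ has Hessian $O(\beta^{-1/2})$ on $M$. Choose $\beta$ so that its norm is at most $c\varepsilon$. For this $\beta$, replace $\nu$ by a Riemann sum. All integrals involved converge uniformly with their derivatives, so a fine enough sum gives norm at most $2c\varepsilon$. The function and its gradient vanish at $y=x$. Its absolute value is therefore at most $c\varepsilon|y-x|^2\le\varepsilon\ell_x(y)$. ∎

**Proof of Theorem 3, part 2.** The Veronese score space is $(1+|y|^2)^{-1}P_2$. Apply Lemma A.1 to
$$\ell_z(y)=\frac{1+|z|^2}{2(1+|y|^2)}(y-z)^\top g(z)(y-z),$$
whose Hessian at $z$ is $g(z)$. ∎

**Proof of Theorem 4, part 1.** Let $R_z$ be a smooth right inverse of $j_z^2:V\to P_2$. Given $g_0\preceq g\preceq K_0g_0$, extend $g$ so that $|g-g_0|=O(K_0-1)$ on $2M$. Put
$$\ell_z=1-\lambda(z)^\top\lambda+R_z\!\left[\tfrac12v^\top(g-g_0)(z)v\right].$$
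Since $\lambda$ is an embedding, $1-\lambda(z)^\top\lambda(y)\ge c|y-z|^2$. The last term is $O(K_0-1)|y-z|^2$. Lemma A.1 applies when $K_0$ is close to one, and gives the metric $g$. ∎

## B Controlling a divergence by its metric

In this appendix and in Lemma D.1, $V$ may be any finite-dimensional space of smooth functions. A *$V$-kernel* on a ball is a function
$$D(x,y)=\phi(y)+\ell_x(y)\ge0,\qquad D(x,x)=0,$$
where $\phi$ and $x\mapsto\ell_x\in V$ are smooth. Its *metric* is $h(x)=\nabla_y^2D(x,y)|_{y=x}$. By (2.1), positive multiples of anchor divergences are kernels for the score space.

Since $D(x,\cdot)$ is minimized at $x$,

$$
\ell_x(x)=-\phi(x),\qquad(\nabla\ell_x)(x)=-\nabla\phi(x),\qquad(\nabla^2\ell_x)(x)=h(x)-\nabla^2\phi(x).\tag{B.1}
$$

For any *base point* $x_*$, we may replace $(\phi,\ell_x)$ by $(\phi+\ell_{x_*},\ell_x-\ell_{x_*})$. Then $\phi=D(x_*,\cdot)\ge0$. Write
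$$E(\Omega)=\int_\Omega\int_\Omega D(x,y)\,dx\,dy.$$

For an interior point $x_0$, let
$$W=\{j_{x_0}^3\ell:\ \ell\in V,\ j_{x_0}^2\ell=0\}\subset H_3.$$
Call $x_0$ *regular* if $j_{x_0}^3$ is injective on $V$ and no nonzero quartic form has all its first partial derivatives in $W$. If $j_{x_0}^2$ is injective, then $W=0$ and $x_0$ is regular.

**Lemma B.1.** *A regular point has a neighborhood $U$ and a constant $C$ such that, for every $V$-kernel and every ball $B$ of radius $r$ whose concentric double $2B$ lies in $U$,*

$$
E(B)\le Cr^{2k+2}\sup_{2B}|h|.\tag{B.2}
$$

*For a suitable base point, moreover,*

$$
\int_B\left(|\phi|+r|\nabla\phi|+r^2|\nabla^2\phi|\right)\le Cr^{k+2}\sup_{2B}|h|.\tag{B.3}
$$

*Proof.* Take $U$ small enough that $j_x^3$ is uniformly injective on it.

*Step 1: rescaled scores.* Put $\|\ell\|_B=\sup_B(|\ell|+r|\nabla\ell|+r^2|\nabla^2\ell|)$, and fix a norm $|\cdot|_V$. For $B=B_r(x)$, Taylor's formula gives
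$$\ell(x+rv)=(j_x^3\ell)(rv)+O(r^4|\ell|_V)\quad\text{in }C^2(|v|\le1).$$
The first term has norm at least $cr^3|\ell|_V$. So if $\|\ell\|_B=1$ and $r$ is small, then $r^3\ell$ is bounded in $V$ and the remainder is $O(r)$.

The cubic part of the first term equals that of $j_x^3(r^3\ell)$, and $j_x^2(r^3\ell)=O(r)$. As $B$ shrinks to $x_0$, every limit of these cubic parts therefore lies in $W$. Thus rescaled scores lie within relative $C^2$ error $o(1)$ of the translation-invariant space
$$V_0=P_2\oplus W,$$
uniformly in $\ell$. Norms on $P_3$ are equivalent. For any fixed $\theta>0$ we can therefore shrink $U$ so that

$$
\|\ell\|_B\le\frac{C_{k,\theta}}{|B'|}\int_{B'}|\ell|\tag{B.4}
$$

for all balls $B'\subset B\subset U$ whose radii have ratio at least $\theta$.

*Step 2: chaining.* Suppose finitely many open balls $B_i\subset U$ cover $\Omega$ and have connected union. We claim that

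$$
E(\Omega)\le C\sum_iE(B_i),\tag{B.5}
$$

with $C$ independent of the kernel. If $B_i$ meets $B_j$, then for $x\in B_i$ and $x'\in B_j$, equivalence of norms on $V$ gives
$$\sup_\Omega|\ell_x-\ell_{x'}|\le C\int_{B_i\cap B_j}\big(D(x,y)+D(x',y)\big)\,dy.$$
The average of the left side over $B_i\times B_j$ is thus at most $C(E(B_i)+E(B_j))$. The triangle inequality along chains of balls bounds this average by $C\sum_lE(B_l)$ for arbitrary $i,j$. Since $D(x,y)=\ell_x(y)-\ell_y(y)$, (B.5) follows.

Fix a cover of the closed unit ball by $m$ open balls of radius $1/4$ centered in it. For any ball $B$ with $2B\subset U$, use the corresponding rescaled cover. By (B.4), the constant in (B.5) is then a number $C_1$ depending only on $k$.

*Step 3: limiting kernels.* We show that a $V_0$-kernel with zero metric vanishes. The nonnegative function $D(x,\cdot)$ has zero 2-jet at $x$, so it has zero 3-jet. The cubic Taylor term of $\phi$ consequently lies in $W$ at every point. Differentiating with respect to the point shows that all first partial derivatives of its quartic Taylor term lie in $W$. By regularity, the quartic term vanishes everywhere. Hence $D(x,\cdot)$ is a cubic polynomial with zero 3-jet, and $D=0$.

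*Step 4: compactness.* We claim that for every $\varepsilon>0$, after shrinking $U$,

$$
E(B)\le\varepsilon E(2B)+C_\varepsilon r^{2k+2}\sup_{2B}|h|.\tag{B.6}
$$

Otherwise there are counterexamples with $C_\varepsilon=n$ on balls shrinking to $x_0$. Rescale these balls to $B_1=B_1(0)$ and normalize. We obtain kernels $D_n$ with
$$E_n(B_2)=1,\qquad E_n(B_1)>\varepsilon,\qquad\sup_{B_2}|h_n|\le1/n.$$
Choose base points with $\int_{B_2}\phi_n\le1/|B_2|$. By (B.4), $\int_{B_2}\|\ell_{n,x}\|_{B_2}\,dx$ is bounded. Let $p_{n,x}$ be the $L^2(B_2)$ projection of $\ell_{n,x}$ onto $V_0$. Step 1 gives $\int_{B_2}\|\ell_{n,x}-p_{n,x}\|_{B_2}\,dx\to0$.

Let $\rho$ be a smooth probability density supported in $B_{1/4}$. For $x,y\in B_{3/2}$, put
$$\bar D_n(x,y)=\int D_n(x+z,y+z)\rho(z)\,dz.$$
This function is nonnegative and vanishes on the diagonal, where its $y$-Hessian has norm at most $1/n$. Up to an error tending to zero uniformly with two $y$-derivatives, it equals
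$$\int\phi_n(u)\rho(u-y)\,du+\int p_{n,u}(y+u-x)\rho(u-x)\,du.$$
Every derivative of each term is bounded independently of $n$. The second term lies in $V_0$ as a function of $y$. By Arzelà–Ascoli, a subsequence of $\bar D_n$ converges uniformly to a $V_0$-kernel with zero metric. This limit is zero by Step 3. But the integral of $\bar D_n$ over $B_{3/2}\times B_{3/2}$ is at least $E_n(B_1)>\varepsilon$, a contradiction.

*Step 5: absorption.* Use (B.6) with $\varepsilon=1/(2mC_1)$. Fix $B$ and set
$$\Theta=\sup\{E(B'):\ B'\text{ a ball},\ 2B'\subset2B\}\le E(2B)<\infty.$$
Cover such a $B'$ as in Step 2. The covering balls satisfy $4B_i\subset2B'$, so $E(2B_i)\le\Theta$. Equations (B.5) and (B.6) give
$$E(B')\le\tfrac12\Theta+Cr^{2k+2}\sup_{2B}|h|.$$
Taking the supremum proves (B.2).

Finally, choose a base point with $\int_B\phi\le E(B)/|B|$. By (B.4), $\int_B\|\ell_x\|_B\,dx\le CE(B)/|B|$. Now (B.1) and (B.2) give (B.3). ∎

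## C Proofs of the distortion lower bounds

Here $V$ is the score space and $\langle A,B\rangle=\operatorname{tr}(AB)$.

**Lemma C.1.** *Suppose that for every $\delta>0$ there is a nonzero smooth field $\sigma$ of symmetric matrices on $M$ such that $\langle\sigma,g_0\rangle=0$ pointwise and*
$$\left|\int_M\langle\sigma,h\rangle\right|\le\delta\,\|\sigma\|_{L^1}\sup_M|h|$$
*for every kernel metric $h$. Then $\Delta_\lambda(K)=K$ for all $K$.*

*Proof.* The matrix $s=g_0^{1/2}\sigma g_0^{1/2}$ is trace-free. Let $s_\pm$ be its positive and negative parts, and put $\sigma_\pm=g_0^{-1/2}s_\pm g_0^{-1/2}$. Normalize so that $\int\operatorname{tr}s_+=\int\operatorname{tr}s_-=1$. Then $\|\sigma\|_{L^1}$ is bounded in terms of $g_0$.

Let $F(t)=1+(K-1)/(1+e^{-nt})$ and $g=g_0^{1/2}F(s)g_0^{1/2}$. This is a smooth metric between $g_0$ and $Kg_0$. For large $n$, dominated convergence gives
$$\int\langle\sigma_+,g\rangle\ge K-\delta,\qquad\int\langle\sigma_-,g\rangle\le1+\delta.$$
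If a kernel metric satisfies $g\preceq h\preceq K'g$, then
$$K-\delta\le\int\langle\sigma_+,h\rangle\le\int\langle\sigma_-,h\rangle+C\delta KK'\le K'(1+\delta+C\delta K).$$
Letting $\delta\to0$ gives $\Delta_\lambda(K)\ge K$. ∎

We construct $\sigma$ from operators that annihilate $V$. Let $A=\langle a,\nabla^2\rangle+b^\top\nabla+c$ be such an operator on an open set. Applying it to $D(x,\cdot)$ at $x$ gives

$$
A\phi=\langle a,h\rangle.\tag{C.1}
$$

Cosine distance is a kernel with $\phi=0$, so $\langle a,g_0\rangle=0$. Since $j_x^1$ is onto, $a(x)=0$ forces $b(x)=0$ and $c(x)=0$. Thus pointwise independent annihilating operators have pointwise independent leading coefficients.

**Proof of Theorem 4, part 2.** Pass to an open set where $\operatorname{rk}_\lambda$ is constant. There $j_x^2V$ has codimension at least two in $P_2$. Locally we can therefore choose two smooth, pointwise independent operators $A_1,A_2$ annihilating $V$.

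We seek operators $Q_1,Q_2$ of order at most $m$ with
$$Q_1A_1+Q_2A_2=0.$$
The coefficients of the $Q_i$ are not differentiated in this equation. At each point it is a homogeneous linear system with $2\binom{m+k}{k}$ unknowns and $\binom{m+k+2}{k}$ equations. For large $m$ there are more unknowns than equations. On a smaller open set the system has constant rank, and hence a smooth nonzero solution.

Choose a smooth function $\psi$, compactly supported there, such that the formal adjoints satisfy $(Q_1^*\psi,Q_2^*\psi)\ne0$. Then $\sigma=(Q_1^*\psi)a_1+(Q_2^*\psi)a_2$ is nonzero and $\langle\sigma,g_0\rangle=0$. By (C.1),
$$\int\langle\sigma,h\rangle=\int\psi\,(Q_1A_1+Q_2A_2)\phi=0.$$
Lemma C.1 applies. ∎

**Proof of Theorem 3, part 1.** We have $\dim V\le d_k$. If $j_x^2$ is injective at no interior point, then $\operatorname{rk}_\lambda\le d_k-2$ throughout the interior, and Theorem 4 applies.

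Otherwise $j^2$ is injective near some interior point $x_0$, which is therefore regular. It is not onto, so near $x_0$ there is a smooth annihilating operator $A$ with $a(x_0)\ne0$. Since $\langle a,g_0\rangle=0$, the matrix $a(x_0)$ is indefinite. Rotate coordinates so that $a_{11}(x_0)=0$.

Write $x=x_0+rv$. Fix a nonzero smooth function $\chi$ supported in the open unit ball, and set
$$\sigma(x)=\psi(v)a(x),\qquad\psi(v)=\chi(v)\cos(\omega v_1).$$
For small $r$ and large $\omega$, we have $\|\sigma\|_{L^1}\ge cr^k$.

Given a kernel, choose the base point as in (B.3) and put $\Phi(v)=r^{-2}\phi(x_0+rv)$. Then $\|\Phi\|_{W^{2,1}(B_1)}\le C\sup|h|$. By (C.1),
$$r^{-k}\int\langle\sigma,h\rangle=\int\psi\,\langle a(x_0),\nabla^2\Phi\rangle\,dv+O(r)\sup|h|.$$
Each term in the last integral is a multiple of $\int\psi\,\partial_j\partial_i\Phi$ with $j\ne1$. Integrating by parts first in $v_j$ and then in $v_1$,
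$$\int\psi\,\partial_j\partial_i\Phi=\frac1\omega\int\sin(\omega v_1)\,\partial_1(\partial_j\chi\,\partial_i\Phi)=O(\omega^{-1})\sup|h|.$$
The hypothesis of Lemma C.1 holds with $\delta=O(r+\omega^{-1})$. ∎

## D Universality forces degenerate peaks

**Lemma D.1.** *Suppose every Riemannian metric on a closed ball is a uniform limit of metrics of $V$-kernels. Let $x_0$ be a regular interior point and $\xi\ne0$. Then some nonzero $\ell\in V$ is nonnegative near $x_0$ and satisfies*
$$j_{x_0}^3\ell(v)=c(\xi^\top v)^2+(\xi^\top v)Q(v),\qquad c\ge0,\quad Q\in H_2.$$

*Proof.* Take $x_0=0$ and fix $R$ with $B_{2R}\subset U$, where $U$ comes from Lemma B.1. On $V$ use the norm $\|\ell\|=\int_S|\ell|$, where $S=\{R/2\le|x|\le R\}$.

Fix $r<R/4$ and a smooth probability density $\chi$ supported in $B_r$. The field $\chi\,\xi\xi^\top$ is a uniform limit of Riemannian metrics. Hence there are kernels $D_n$ with $h_n\to\chi\,\xi\xi^\top$ uniformly.

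The annulus $\Omega=\{2r\le|x|\le R\}$ is connected because $k\ge2$. Cover it by finitely many balls centered in it whose doubles lie in $U\setminus B_r$. Equations (B.2) and (B.5) give $E_n(\Omega)\to0$. We can thus choose base points with $\phi_n\ge0$ and $\int_\Omega\phi_n\to0$.

Let $\zeta\ge0$ be smooth, equal to one on $B_{2r}$, and supported in $B_{3r}$. Put
$$L_n=\int\zeta(x)\ell_{n,x}\,dx\in V,\qquad m_n=\int\zeta(x)\|\ell_{n,x}\|\,dx.$$
Since $\ell_{n,x}\ge-\phi_n$, the negative part of $L_n$ tends to zero in $L^1(\Omega)$. Also $|\ell_{n,x}|\le\ell_{n,x}+2\phi_n$, so $m_n\le\|L_n\|+o(1)$. By (B.1),
$$L_n(0)=-\int\zeta\phi_n+O(rm_n)\le Crm_n,$$
$$\nabla^2L_n(0)=\int\zeta h_n-\int\phi_n\nabla^2\zeta+O(rm_n)=\xi\xi^\top+o(1)+O(rm_n).$$
Here we used that $\nabla^2\zeta$ is supported in $\Omega$. The constants multiplying $rm_n$ do not depend on $r$ or $n$.

The second identity implies $\liminf\|L_n\|>0$. Let $L^{(r)}$ be a limit point of $L_n/\|L_n\|$. It has norm one, is nonnegative on $\Omega$, and satisfies $L^{(r)}(0)\le Cr$. Its Hessian at $0$ is within $Cr$ of the ray $\mathbb R_{\ge0}\,\xi\xi^\top$.

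Now let $r\to0$ and take a limit point $\ell$. It is nonzero and nonnegative on $B_R$, it vanishes at $0$, and its 2-jet is $c(\xi^\top v)^2$. Nonnegativity forces its cubic term to vanish on $\xi^\perp$. That term is therefore divisible by $\xi^\top v$. ∎

**Proof of Proposition 8.** By (4.1), the scores of the permitted anchors, together with the constants, span
$$V'=\operatorname{span}\{1,\ u^\top x,\ (u^\top x)^2:u\in\mathcal U\}\subset P_2.$$
If the matrices $uu^\top$ span the symmetric matrices, then the vectors $u$ span $\mathbb R^k$ and $V'=P_2$. Apply Lemma A.1 to $\ell_z(y)=\frac12(y-z)^\top g(z)(y-z)$, choosing $\gamma_z$ in the permitted span.

Conversely, the permitted divergences are $V'$-kernels, and $j_0^2$ is injective on $V'$. If they approximate every metric, Lemma D.1 gives $(\xi^\top x)^2\in V'$ for every $\xi$. Hence the matrices $uu^\top$ span. ∎

## E Proof of Theorem 6

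Let $\lambda$ be free at the interior point $x_0$. Near $x_0$, the map $j_x^2:V\to P_2$ is bijective. Define
$$\ell_{x,\xi}=(j_x^2)^{-1}\big[(\xi^\top v)^2\big],\qquad\xi\ne0.$$
Injectivity forces $c>0$ in Lemma D.1. Thus $\ell_{x,\xi}$ is nonnegative near $x$, and its cubic term has the form $(\xi^\top v)Q(v)$.

*Step 1: these functions are squares.* Let $\dot\ell$ be the derivative of $(x,\xi)\mapsto\ell_{x,\xi}$ in the direction $(a,\eta)$. Differentiating the definition gives
$$j_x^2\dot\ell=2(\xi^\top v)(\eta^\top v)-\partial_a\big[(\xi^\top v)^2+(\xi^\top v)Q(v)\big],$$
where $\partial_a$ acts on $v$. So $\dot\ell=0$ exactly when $\xi^\top a=0$ and $2\eta^\top v=\partial_aQ(v)$. The kernel of the differential has dimension $k-1$ and projects isomorphically onto $\xi^\perp$.

By the constant rank theorem, the fiber through $(x,\xi)$ projects locally to a hypersurface through $x$, depending smoothly on $(x,\xi)$. At each point $x'$ of this hypersurface, $\ell_{x,\xi}$ equals some $\ell_{x',\xi'}$. It therefore vanishes there together with its gradient. Its second derivative across the hypersurface is positive. Taylor's formula in a transverse coordinate now gives
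$$\ell_{x,\xi}(y)=s_{x,\xi}(y)^2,\qquad(\nabla s_{x,\xi})(x)=\xi,$$
with $s$ smooth in all variables. The gradient condition fixes the sign. By compactness of the unit sphere, this holds for all unit $\xi$ and all $x,y$ in one neighborhood of $x_0$.

*Step 2: the square roots are linear in $\xi$.* For fixed $x,y$, the function $\xi\mapsto s_{x,\xi}(y)$ is continuous and odd, and its square is a quadratic form. It has a zero on every great circle, so that form has rank at most one. Continuity and oddness then give
$$s_{x,\xi}(y)=\xi^\top\psi_x(y).$$
The map $\psi$ is smooth, with $\psi_x(x)=0$ and $(\nabla\psi_x)(x)=I$. By polarization, every product $\psi_{x,i}\psi_{x,j}$ agrees locally with an element of $V$.

*Step 3: identifying $V$.* Use $w=\psi_{x_0}$ as coordinates. By injectivity of $j_{x_0}^2$, the elements of $V$ with zero 1-jet at $x_0$ are exactly the quadratic forms in $w$.

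Put $u=-\partial_{x_1}\psi_x|_{x=x_0}$, so that $u(x_0)=e_1$. Differentiating the products in Step 2 gives $w_iu_j+w_ju_i\in V$. For $i\ne1$, the element $w_iu_i$ has zero 1-jet. It is thus a quadratic form vanishing on $\{w_i=0\}$, and so $u_i$ is linear in $w$. It follows that $w_iu_1\in V$ for every $i$. In the coordinates $z=w/u_1$, a dimension count gives
$$u_1^{-2}V=\mathbb RF\oplus\{p\in P_2:p(0)=0\},\qquad F=u_1^{-2}.$$

We claim that $F\in P_2$. Take a small $z_0\ne0$ and any $\xi$ with $\xi^\top z_0\ne0$. Let $cF+p$ be the element of this space whose 2-jet at $z_0$ is $(\xi^\top v)^2$. Then $c\ne0$, since otherwise $p(0)=(\xi^\top z_0)^2\ne0$. This element is a positive function times one of the $\ell_{x,\xi'}$, so it is nonnegative near $z_0$. Hence the cubic term of $F$ at $z_0$ vanishes on $\xi^\perp$.

Since $k\ge2$, these hyperplanes cover a dense set. Thus $\nabla^3F=0$ near $0$, and $u_1^{-2}V=P_2$. This says that $[1:\lambda]$ maps a neighborhood of $x_0$ into a Veronese manifold $\mathcal V$.

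*Step 4: continuation.* Let $G$ be the set of interior points having a neighborhood that maps into $\mathcal V$. It is open and nonempty. Let $x$ be an interior limit point of $G$. Its image lies in the compact manifold $\mathcal V$.

Let $\pi$ be a smooth local retraction onto $\mathcal V$ in the affine chart containing the sphere. By continuity, $\lambda$ and $\pi\circ\lambda$ have the same 2-jet at $x$. So $\pi\circ\lambda$ is a local parametrization of $\mathcal V$. Every such parametrization is free, and hence $\lambda$ is free at $x$.

Steps 1–3 now give a Veronese manifold $\mathcal V'$ containing the image of a neighborhood of $x$. The compact connected real-analytic manifolds $\mathcal V$ and $\mathcal V'$ share an open piece, so they coincide. Thus $x\in G$. By connectedness $G$ is the whole interior of $M$, and continuity handles the boundary. ∎

## F Proof of Theorem 7

**Part 1.** By Theorem 3 we may assume $d_k\le d\le k^3/8$. We use the following theorem of Hochster and Laksov [HL87]. For generic cubic forms $F_1,\dots,F_n$ in $k$ variables, the products $x_iF_j$ span a space of dimension $\min\{nk,\dim H_4\}$. Generic forms can be taken real, since real points are Zariski dense.

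Rotate the sphere and choose coordinates near an interior point so that
$$\lambda(x)=\left(x,\ u(x),\ \sqrt{1-|x|^2-|u(x)|^2}\right),\qquad u(x)=O(|x|^2)\in\mathbb R^{d-k-1}.$$
Then $j_0^3V=P_1\oplus S$, where
$$S=\operatorname{span}\{|x|^2,p_1,\dots,p_{d-k-1}\}\subset H_2\oplus H_3,\qquad p_i=j_0^3u_i.$$
Small compactly supported changes of $u$ move the $p_i$ to any nearby values. We check that each of the following holds on a nonempty Zariski-open set of these values.

**(a)** The $d-k$ generators of $S$ are independent, and their quadratic parts span $H_2$. This is possible because $\dim H_2\le d-k\le\dim H_2+\dim H_3$.

**(b)** No nonzero quartic has all its first partial derivatives in $W=S\cap H_3$. Under (a), $W$ can be any subspace of $H_3$ of codimension $n=\binom{k+3}3-d-1$. Write it as the common kernel of the operators $F_j(\partial)$, for cubics $F_1,\dots,F_n$. A quartic has its derivatives in $W$ exactly when all the operators $(x_iF_j)(\partial)$ annihilate it. So (b) says that the $x_iF_j$ span $H_4$. This is a full-rank condition. It holds generically because $d+1\le\frac34\binom{k+3}3$ gives
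$$nk\ge\frac k4\binom{k+3}3=\dim H_4.$$

**(c)** $S$ meets $T=\mathbb Rx_1^2\oplus x_1H_2$ only in zero. This is possible because $|x|^2\notin T$ and $d-k+1\le\dim H_3$, so that $\dim S+\dim T\le\dim H_2+\dim H_3$.

An arbitrarily small perturbation therefore satisfies all three conditions. By (a) and (b), the point $0$ is regular. If the perturbed representation were universal, Lemma D.1 would apply on a small ball in these coordinates. With $\xi=e_1$, it would give a nonzero $\ell\in V$ with $j_0^3\ell\in S\cap T$. This contradicts (c) and the injectivity of $j_0^3$.

**Part 2.** For small $\delta>0$, let $u(x)=(x,x^{\otimes2},\delta x^{\otimes3})$, with values in the symmetric tensors. Put
$$\lambda=\frac{(2u,\ 1-|u|^2)}{1+|u|^2}.$$
This is a representation in dimension $\binom{k+3}3$, which we pad with zeros if $d$ is larger. Its score space is
$$V=(1+|u|^2)^{-1}\left(P_3+\mathbb R|u|^2\right),\qquad|u(y)|^2=|y|^2+|y|^4+\delta^2|y|^6.$$
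Subtracting from $|u(y)|^2$ its cubic Taylor polynomial at $z$ leaves $(1+O(\delta^2))|y-z|^4$ on $2M$. Thus $V$ has two properties:

1. The map $j_z^3:V\to P_3$ has a right inverse $R_z$, smooth in $z\in2M$.
2. There is a smooth family $m_z\in V$ with $j_z^3m_z=0$ and $m_z(y)\ge c|y-z|^4$ on $2M$.

Both persist under $C^4$-small perturbations of $\lambda$. The first is a full-rank condition on a compact set. For the second, keep the coefficients of $m_z$ to obtain a perturbed score $m_z'$, and replace it by $m_z'-R_z'j_z^3m_z'$, where $R_z'$ is the perturbed right inverse. The result differs from $m_z$ by a function with zero 3-jet at $z$ and small $C^4$ norm. For a small enough perturbation, this difference is at most $\frac c2|y-z|^4$.

Finally, the two properties imply universality. Given $g$, set
$$\ell_z=R_z\!\left[\tfrac12v^\top g(z)v\right]+Cm_z.$$
For large $C$, the second term dominates the fourth-order remainder of the first. Hence $\ell_z(y)\ge\frac12(y-z)^\top g(z)(y-z)$, while $\ell_z(z)=0$ and $(\nabla^2\ell_z)(z)=g(z)$. Lemma A.1 completes the proof. ∎
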